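\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\calS}{\mathcal{S}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\s}[1]{\textsf{#1}}
\newcommand{\unc}{\mathit{unc}}
\newcommand{\cost}{\mathit{cost}}

\title{The approximability of unordered factoring automata}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A factoring automaton for $n$ strings of length $m$ is a trie in which
each root-to-leaf path may read the positions in its own order. If the
order of the leaves is prescribed, a smallest one can be found in
$O(n^2m)$ time [Erlebach and Papadopoulos, arXiv:2404.02354]. Without a
prescribed order the problem is NP-hard. We determine the exponent of
its best polynomial-time approximation ratio under standard complexity
assumptions. For every fixed alphabet we give a deterministic
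$O(n^{3/5}\log^2 n)$-approximation algorithm, and we show that ratio
$n^{3/5-\varepsilon}$ is impossible for every $\varepsilon>0$, even for
binary strings, unless $\mathrm{FPT}=\mathrm{W}[1]$. For unbounded
alphabets we show that approximation within
$\max\{n,m\}^{1-\varepsilon}$ is NP-hard, whereas every feasible
solution has ratio at most $\min\{n,m\}$.
\end{abstract}

\section{Introduction}
When a logic program calls a predicate, the goal is compared with the
heads of the clauses of that predicate, and similar heads cause the same
elementary unifications to be repeated. Unification
factoring~\cite{popl,toplas} avoids this by merging the heads into a
trie-like tree at compile time. The task of finding the best tree comes
in two versions. If the clauses must be tried in textual order, the
order of the leaves is prescribed. If the clause order does not matter,
as for a table of facts that is treated as a set, the compiler may also
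rearrange the leaves. This paper is about the second version.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[yscale=0.95]
\node[draw,circle] (r) at (0,3.6) {$1$};
\node[draw,circle] (u) at (-2,2.6) {$2$};
\node[draw,circle] (v) at (2,2.6) {$3$};
\node[draw,circle] (x) at (-2,1.3) {$3$};
\node[draw,circle] (y) at (2,1.3) {$2$};
\node[draw] (a) at (-3,0) {\s{aaa}};
\node[draw] (b) at (-1,0) {\s{aab}};
\node[draw] (c) at (1,0) {\s{bac}};
\node[draw] (d) at (3,0) {\s{bbc}};
\draw (r) -- node[above] {\s{a}} (u);
\draw (r) -- node[above] {\s{b}} (v);
\draw (u) -- node[left] {\s{a}} (x);
\draw (v) -- node[right] {\s{c}} (y);
\draw (x) -- node[left] {\s{a}} (a);
\draw (x) -- node[right] {\s{b}} (b);
\draw (y) -- node[left] {\s{a}} (c);
\draw (y) -- node[right] {\s{b}} (d);
\end{tikzpicture}
\caption{An FA of size $8$ for $\{\s{aaa},\s{aab},\s{bac},\s{bbc}\}$.
The number in a node is its position.}
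\label{fig:FA}
\end{figure}

Let $\calS$ be a set of $n\ge2$ distinct strings of length $m$ over an
alphabet with $\sigma$ characters. An \emph{unordered factoring
automaton} (FA) for $\calS$ is a rooted tree with one leaf for each
string, all at depth $m$. Non-leaf nodes carry positions and edges carry
characters. The edges from a node to its children carry pairwise
different characters. On the path to the leaf of a string $S$, each
position $k$ occurs once, and the edge that leaves the node with
position $k$ carries the character $S[k]$. The \emph{size} of an FA is
its number of edges; see Fig.~\ref{fig:FA}. The \emph{unordered OFA
problem} asks for an FA of minimum size.

For the ordered version, Dawson et al.~\cite{toplas} gave an exact
algorithm with running time $O(n^2m(n+m))$, which Erlebach and
Papadopoulos~\cite{EP} improved to $O(n^2m)$. As noted in~\cite{EP},
removing the order makes the problem intractable. Comer and
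Sethi~\cite{CS} proved NP-completeness for several trie minimization
problems, and Dawson et al.~\cite{popl,toplas} proved it for factoring
automata without a fixed clause order. Comer~\cite{Comer} analyzed a
greedy heuristic for tries that use one order of positions on all paths.
He~\cite{He} recently studied minimum tries for sets whose elements may
be written in any order; in that model the edges below a node need not
refer to a common position.

These results leave open how well the unordered OFA problem can be
approximated. Every FA has size between $\max\{n,m\}$ and $nm$, so ratio
$\min\{n,m\}$ is trivial. We are not aware of a better guarantee, or of
a polynomial inapproximability bound. We prove the following, where
$\varepsilon>0$ is an arbitrary constant.
\begin{itemize}
\item A deterministic polynomial-time algorithm achieves ratio
$O(\sigma^2n^{3/5}\log^2n)$ (Theorem~\ref{thm:alg}).
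\item Unless $\mathrm{FPT}=\mathrm{W}[1]$, no polynomial-time algorithm
achieves ratio $n^{3/5-\varepsilon}$, even for $\sigma=2$
(Theorem~\ref{thm:binary}).
\item If the alphabet is part of the input, it is NP-hard to achieve
ratio $\max\{n,m\}^{1-\varepsilon}$ (Theorem~\ref{thm:large}).
\end{itemize}
Thus, if $\mathrm{FPT}\ne\mathrm{W}[1]$, the best exponent of $n$ is
$3/5$ for every fixed $\sigma\ge2$, and it is $1$ for unbounded
alphabets.

The algorithm calls the submodular ranking algorithm of Azar and
Gamzu~\cite{AG}. The binary lower bound starts from the parameterized
hardness of decoding linear codes~\cite{Bha}. Koch, Strassle and
Tan~\cite{KST} have used that problem to hide a label from shallow
decision trees, and our tag positions serve the same purpose. Both of
our reductions are deterministic and use the expanders of Guruswami,
Umans and Vadhan~\cite{GUV}.

Section~\ref{sec:prelim} reformulates the objective and states the
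results that we use. Section~\ref{sec:algo} contains the algorithm.
Sections~\ref{sec:binary} and~\ref{sec:large} contain the two lower
bounds, and Section~\ref{sec:conc} closes with open questions.

\section{Preliminaries}
\label{sec:prelim}
Logarithms have base $2$, and $[x]=\{1,\dots,x\}$. Adapting the notation
of~\cite{EP}, for $X\subseteq\calS$ we let $\unc(X)$ be the set of
positions that are not constant on $X$. We call them \emph{uncommon} at
$X$ and put $u(X)=|\unc(X)|$.

A \emph{splitting tree} is a rooted tree whose nodes are non-empty sets
of strings. Its root is $\calS$ unless stated otherwise, and its leaves
are singletons. Each non-leaf node $v$ \emph{queries} a position in
$\unc(v)$, and its children are the classes of strings in $v$ with equal
character in that position. We write $\deg(v)$ for the number of
children of $v$, and $T_v$ for the subtree of $T$ rooted at $v$.

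\begin{lemma}\label{lem:size}
The minimum size of an FA is the minimum of
\begin{equation}\label{eq:size}
m+\sum_{v\text{ non-leaf}}(\deg(v)-1)\,u(v)
\end{equation}
over all splitting trees. A splitting tree can be converted in
polynomial time into an FA of size~\eqref{eq:size}.
\end{lemma}
\begin{proof}
The edges of an FA can be partitioned into one root-to-leaf path and,
for each non-leaf node $v$, $\deg(v)-1$ paths from $v$ to a leaf. Each
of the latter has length $m-\mathrm{depth}(v)$. This is at least $u(v)$,
since the strings below $v$ agree in the positions of the strict
ancestors of $v$. Suppressing the nodes with one child gives a splitting
tree. Conversely, we turn a splitting tree into an FA by reading all
remaining constant positions before each branching node and each leaf.
Then $m-\mathrm{depth}(v)=u(v)$ at every branching node.
\end{proof}

Reading constant positions first is also the normal form of the ordered
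problem~\cite{toplas}. We define $\cost(T)=\sum_v u(v)$. The
value~\eqref{eq:size} lies between $m+\cost(T)$ and
$m+(\sigma-1)\cost(T)$. When building a splitting tree, \emph{querying a
list} of positions means splitting all current leaves by these positions
in turn, skipping a position wherever it is constant.

We use three known results. For a function $F$ on the subsets of $[m]$
and an ordering of $[m]$, the \emph{cover time} of $F$ is the length of
the shortest prefix $P$ of the ordering with $F(P)\ge1$.

\begin{lemma}[{\cite[Theorem 2.1]{AG}}]\label{lem:rank}
Suppose we are given monotone submodular functions $F$ on the subsets of
$[m]$ with $F(\emptyset)=0$ and $F([m])=1$, whose non-zero marginal
values are at least $\eta\le1/2$. A deterministic polynomial-time
algorithm finds an ordering whose sum of cover times is
$O(\log(1/\eta))$ times the minimum.
\end{lemma}

\begin{lemma}[{\cite[Theorem 5.1]{Bha}}]\label{lem:mld}
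For every constant $\gamma\ge1$, the following promise problem with
parameter $k$ is $\mathrm{W}[1]$-hard. Given a set $H$ of vectors and a
vector $e\neq0$ over $\F$, decide whether $e$ is a sum of at most $k$
vectors of $H$ (a yes-instance), or is not a sum of at most $\gamma k$
vectors of $H$ (a no-instance).
\end{lemma}

The third result is Cheraghchi's linear version of the expanders
of~\cite{GUV}; see \cite[Theorem 12 and Lemma 8]{CI}. For $\kappa\ge D$
it holds with two copies of the identity map.

\begin{lemma}\label{lem:guv}
Fix $\alpha>0$. Given integers $D\ge2$ and $\kappa\ge1$, one can compute
in time $D^{O(1)}$ linear maps $\Gamma_1,\dots,\Gamma_Q:\F^D\to\F^d$,
with $2\le Q\le D^{O(1)}$ and $2^d\le Q\,2^{(1+\alpha)\kappa}$, such
that every $X\subseteq\F^D$ with $|X|\le2^\kappa$ satisfies
\[
\sum_{s=1}^Q|\Gamma_s(X)|\ge\tfrac{399}{400}\,Q\,|X|.
\]
\end{lemma}

A linear map that is not injective on a subspace at least halves its
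size. Hence, for each subspace of dimension at most $\kappa$, at most a
$1/200$ fraction of the maps $\Gamma_s$ fail to be injective on it.

\section{An approximation algorithm for unordered factoring automata}
\label{sec:algo}
The algorithm queries a list $R$, then a list $A$, and then completes
the tree recursively. We describe these steps in reverse order, because
each one prepares for the next. The completion is cheap if few positions
have many exceptions to their most frequent character
(Section~\ref{sec:complete}). The list $A$ establishes this property
(Section~\ref{sec:frequent}), and the list $R$ makes it affordable to
query $A$ (Section~\ref{sec:prefix}).

Positions that are constant on $\calS$ do not affect the cost, so we
delete them. For the analysis, fix a splitting tree $T^*$ of minimum
cost $C$. Then $m\le C$. Let $t_k$ be the number of nodes of $T^*$ at
which position $k$ is uncommon, and let $t(B)=\sum_{k\in B}t_k$, so that
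$t([m])=C$.

The \emph{cells} of a set $B$ of positions are the classes of strings
that agree on $B$. Let $f(B)$ be the number of cells minus one, and let
$g(B)$ be the sum of $u(X)$ over all cells $X$. Then
\begin{equation}\label{eq:fg}
f(B)\le\sigma\,t(B)
\qquad\text{and}\qquad
g(B)\le\sum_{k\in[m]}\bigl(f(B\cup\{k\})-f(B)\bigr).
\end{equation}
For the first inequality, consider the at most $t(B)$ nodes of $T^*$ at
which some position of $B$ is uncommon. They are closed under taking
ancestors. If there are any, their other children partition $\calS$ into
at most $\sigma t(B)$ sets, each inside a cell. The second inequality
holds because adding $k$ to $B$ splits every cell at which $k$ is
uncommon.

For each cell of $B$ and each position $k$, fix a most frequent
character. A string of the cell with a different character in position
$k$ is an \emph{exception} for $k$. Let $\mu_k(B)$ be the total number
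of exceptions for $k$. This number cannot increase when $B$ grows.

\subsection{Completing a partial tree}
\label{sec:complete}
\begin{lemma}\label{lem:complete}
Given $B$, one can compute in polynomial time splitting trees for the
cells of $B$ of total cost
$O(\log^2n)\sum_k\min\{n,\,t_k\,\mu_k(B)\}$.
\end{lemma}
\begin{proof}
We describe a recursive procedure for a set $X$ with $|X|\ge2$ and apply
it to each such cell. Let $z$ be a word that has in every position a
most frequent character of $X$. For $P\subseteq[m]$, let $X_P$ be the
set of strings of $X$ that agree with $z$ on $P$. For $k\in\unc(X)$,
consider the pairs of strings of $X$ that differ in position $k$, and
let $F_k(P)$ be the fraction of these pairs that are not contained in
$X_P$. This is a coverage function, and it meets the conditions of
Lemma~\ref{lem:rank} with $\eta=1/n^2$. If an ordering has prefixes
$P_0=\emptyset,P_1,P_2,\dots$, the cover time of $F_k$ is the number of
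indices $i$ with $k\in\unc(X_{P_i})$.

There is an ordering in which every $F_k$ has cover time at most
$\min\{t_k,|X|\}$. To find it, follow $z$ down $T^*$ until a leaf is
reached or the required child is missing. List the positions queried,
omit those that remove no string from the current set $X_P$, and append
the other positions at the end. As long as the sets $X_{P_i}$ have at
least two elements, they decrease strictly and are the intersections of
$X$ with distinct nodes of $T^*$. This gives both bounds. By
Lemma~\ref{lem:rank}, we can therefore compute an ordering with
\begin{equation}\label{eq:path}
\sum_i u(X_{P_i})=O(\log n)\sum_{k\in\unc(X)}\min\{t_k,|X|\}.
\end{equation}

We split $X_{P_0},X_{P_1},\dots$ by the successive positions of this
ordering and set aside the classes that disagree with $z$. The nodes
created have total cost at most~\eqref{eq:path}. The strings of a class
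that is set aside share a character different from that of $z$, so the
class has size at most $|X|/2$. We recurse on these classes.

There are at most $\log n$ levels of recursion. The sets on one level
are disjoint, and each lies inside a cell. Each of them at which $k$ is
uncommon contains an exception for $k$, so there are at most $\mu_k(B)$
such sets. The terms $\min\{t_k,|X|\}$ for position $k$ on one level
thus sum to at most $\min\{n,t_k\mu_k(B)\}$.
\end{proof}

\subsection{Reducing the number of exceptions}
\label{sec:frequent}
Put $\rho=\lceil n^{3/5}\rceil$ and $M=(n\log n)/\rho$. We would like to
query positions with many exceptions while avoiding positions with large
$t_k$. Since the values $t_k$ are unknown, we produce many disjoint
candidate lists.

\begin{lemma}\label{lem:frequent}
One can compute in polynomial time $m+1$ lists of at most $M$ positions
each, such that one of them, $A$, satisfies
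\[
t(A)\le nM/\rho
\qquad\text{and}\qquad
\sum_k\min\{n,\,t_k\,\mu_k(A)\}\le2\rho C.
\]
\end{lemma}
\begin{proof}
For $j=1,\dots,m+1$, start with an empty list $A_j$. While some position
$k\notin A_1\cup\dots\cup A_j$ has $\mu_k(A_j)\ge\rho$, append it to
$A_j$.

Consider the entropy of the cell of $A_j$ that contains a uniformly
random string. It is at most $\log n$. A distribution whose largest
probability is $x$ has entropy at least $\log(1/x)\ge1-x$. Appending $k$
therefore increases the entropy by at least $\mu_k(A_j)/n\ge\rho/n$.
Hence $|A_j|\le M$.

Let $J=\min\{m+1,\lceil\rho C/(nM)\rceil\}$. The lists are disjoint, so
some $A\in\{A_1,\dots,A_J\}$ has $t(A)\le nM/\rho$: if $J=m+1$, one of
them is empty, and otherwise one has $t(A)\le C/J$. Every position with
$\mu_k(A)\ge\rho$ lies in an earlier list. There are at most
$(J-1)M\le\rho C/n$ such positions, and each contributes at most $n$ to
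the sum. Every other position contributes at most $\rho t_k$.
\end{proof}

\subsection{Choosing the first positions}
\label{sec:prefix}
Charging $m$ for every node created by querying $A$ would give only the
exponent $2/3$, after adjusting $\rho$. We do better by first querying
up to $\rho$ random positions, after which a typical position is
uncommon at few cells. The next lemma is a deterministic form of this
idea.

\begin{lemma}\label{lem:prefix}
Given a list $A$, one can compute in polynomial time a list $R$ such
that the non-leaf nodes created by querying $R$ and then $A$ have total
cost at most
$\sigma\bigl(\rho+|A|+|A|\,t(A)/\rho\bigr)C$.
\end{lemma}
\begin{proof}
Identify the positions with the residues modulo $m$. For $0\le h<|A|$,
let $A^h$ consist of the first $h$ positions of $A$. We choose residues
$s_1,\dots,s_\rho$ one after another. For each residue $j$ they define
the lists $R_i^j=(j+s_1,\dots,j+s_i)$. The residue $s_i$ is chosen to
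maximize
\[
\Psi_i=\sum_j\sum_h f(R_i^j\cup A^h).
\]
The best of the $m$ choices is at least as good as their average, so
\eqref{eq:fg} gives
\[
\Psi_{i+1}-\Psi_i\ge\frac1m\sum_j\sum_h g(R_i^j\cup A^h).
\]
Each position lies in at most $\rho$ of the lists $R_\rho^j$. Hence
$\sum_jt(R_\rho^j)\le\rho C$, and \eqref{eq:fg} also gives
$\Psi_\rho\le\sigma|A|(\rho C+m\,t(A))$.

Now average over the $m\rho$ lists $R_i^j$ with $0\le i<\rho$. Querying
$R_i^j$ costs at most $m\,f(R_i^j)$, which is at most $\sigma\rho C$ on
average. Querying $A$ afterwards costs at most
$\sum_hg(R_i^j\cup A^h)$, which is at most $\Psi_\rho/\rho$ on average.
As $m\le C$, the best of these lists meets the bound, and we find it by
trying all of them.
\end{proof}

For every list $A$ of Lemma~\ref{lem:frequent}, the algorithm computes
$R$, queries $R$ and $A$, and applies Lemma~\ref{lem:complete} with
$B=R\cup A$. It keeps the cheapest tree. The list singled out in
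Lemma~\ref{lem:frequent} has $|A|\le n^{2/5}\log n$ and
$t(A)\le n^{4/5}\log n$. For this list, the first two steps cost
$O(\sigma n^{3/5}\log^2n)\,C$. Since $\mu_k(B)\le\mu_k(A)$, the
completion costs $O(\rho\log^2n)\,C$. Lemma~\ref{lem:size} now yields
our first result.

\begin{theorem}\label{thm:alg}
The unordered OFA problem has a deterministic polynomial-time algorithm
with approximation ratio $O(\sigma^2n^{3/5}\log^2n)$.
\end{theorem}

\section{A matching lower bound for binary strings}
\label{sec:binary}
For a parameter $p$, we construct about $p^5$ strings in three families.
Each family is a union of a constant number of types, and each type on
its own has a splitting tree of cost about $p^5$. Families $1$ and $2$
each need a long path that tests $p^2$ alternatives one at a time. If
these paths are postponed, they have to be repeated in many branches. If
both are placed near the root, they are expensive because of family $0$.
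In a yes-instance of the problem of Lemma~\ref{lem:mld}, a few queries
separate the types. In a no-instance this is impossible, and the cost
rises to $\Omega(p^8)$.

\subsection{The construction}
\paragraph{Parameters.}
Fix $\alpha\in(0,1)$ such that $1/\alpha$ is an integer. Choose
$\delta\in(0,1)$ with $(6\mathrm{e}/\delta)^\delta<2^\alpha$, where
$\mathrm{e}$ is Euler's number, and put
\[
R=\lceil300/\delta\rceil,\qquad c=\lceil\log(3R)\rceil,\qquad
\gamma=6c/\alpha.
\]
Let $(H,e,k)$ be an instance of length $N$ of the problem of
Lemma~\ref{lem:mld} with this $\gamma$. Let $b=\Theta(k+\log N)$ be a
multiple of $1/\alpha$, and put $p=2^b$ and
$J=\lceil3b/(\gamma k)\rceil$. We take the constant in $b$ so large that
$ck\le\alpha b/2$ and that the fixed polynomials in $bN$ that occur
below are at most $p^\alpha$. In particular, $cJk\le\alpha b$.

Let $G$ be a $(5+\alpha)b\times\alpha b$ matrix over $\F$ whose first
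$\alpha b$ rows form the identity, and in which every set of at most
$\delta b$ rows is linearly independent. We can choose the rows greedily
in time $p^{O(1)}$, since the number of sums of at most $\delta b$
earlier rows is at most
$(6\mathrm{e}/\delta)^{\delta b}<2^{\alpha b}$.

\paragraph{Points and types.}
A \emph{point} is a vector over $\F$ that consists of
\begin{itemize}
\item four blocks $x_1,x_2,x_3,x_4\in\F^b$,
\item $R$ \emph{columns}, each of $(5+\alpha)b$ bits, and
\item vectors $z_{ij}$ of the same length as $e$, for $i\in[c]$ and
$j\in[J]$.
\end{itemize}
We put
\[
y_0=(x_1,x_2,x_3+x_4),\qquad y_1=(x_1,x_3),\qquad y_2=(x_2,x_4).
\]
If one of $y_1,y_2$ is fixed, $y_0$ is an injective function of the
other.

A \emph{type} is a pair $(a,r)\in\{0,1,2\}\times[R]$, and $a$ is its
\emph{family}. Give the types distinct names in $\F^c$. Let $Z_{a,r}$ be
the affine space of all points with the following two properties.
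\begin{enumerate}
\item The bits $\tau_i=\sum_j\langle e,z_{ij}\rangle$, $i\in[c]$, spell
the name of $(a,r)$.
\item Column $r$ equals $G\xi+(0,x_1,x_2,x_3,x_4,x_3+x_4)$, where $\xi$
denotes the first $\alpha b$ bits of that column.
\end{enumerate}
Fix an affine bijection $\psi:\F^D\to Z_{a,r}$, where $D=O(bN)$. Apply
Lemma~\ref{lem:guv} with $\kappa=5b$ if $a=0$, and with $\kappa=3b$
otherwise. For $s\in[Q]$, the \emph{source} $(a,r,s)$ is the random
point $\psi(\Gamma_s^{\mathsf T}\omega)$, where $\omega$ is uniform in
$\F^d$. The possible values of these sources are the \emph{sample
points} of type $(a,r)$.

\paragraph{Positions and strings.}
The \emph{light} positions are linear forms on the space of points: all
bits of all columns, and the \emph{tags} $\langle h,z_{ij}\rangle$ for
$h\in H$, $i\in[c]$ and $j\in[J]$. The \emph{heavy} positions are
indicators. There are $p^2$ copies of an indicator for each of the $p^3$
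values of $y_0$, and $p$ copies of an indicator for each of the $p^2$
values of $y_1$ and of $y_2$. We call these $y_0$-, $y_1$- and
$y_2$-positions.

Each sample point produces strings whose light positions hold the values
of the forms at that point. Their heavy positions are $0$, with the
following exceptions.
\begin{itemize}
\item A point of family $0$ produces one string. It has $1$ in the
indicators of the point's values of $y_0$, $y_1$ and $y_2$.
\item A point of family $a\in\{1,2\}$ produces a \emph{fiber} of $p^2$
strings, one for each $\beta\in\F^{2b}$. That string has $1$ in the
indicators of the point's value of $y_a$ and in the indicators of
$y_{3-a}=\beta$.
\end{itemize}
Let $\calS$ be the set of all these strings. By Lemma~\ref{lem:guv}, we
have $n\le(bN)^{O(1)}p^{5+5\alpha}\le p^{5+6\alpha}$. There are at most
$p^\alpha$ light positions, and $m=O(p^5)$. The construction takes time
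$p^{O(1)}=2^{O(k)}N^{O(1)}$.

\subsection{Yes-instances}
\begin{lemma}\label{lem:yes}
For a yes-instance, $\calS$ has an FA of size $O(p^{5+7\alpha})$.
\end{lemma}
\begin{proof}
The light positions contribute at most $np^\alpha\le p^{5+7\alpha}$ to
the cost of any splitting tree, so we count only heavy positions.

Each $\tau_i$ is a sum of at most $Jk$ tags. We query these at most
$\alpha b$ tags, which determines the type $(a,r)$, and then the bits
$\xi$ of column $r$. This produces at most $p^{2\alpha}$ sets at cost
$O(p^{5+2\alpha})$. Within each set, the other bits of column $r$ are
the bits of $x_1,x_2,x_3,x_4,x_3+x_4$, up to complementation. We make
all heavy positions constant at cost $O(bp^5)$ per set, and then finish
the tree arbitrarily.

If $a=0$, we query the bits of $y_0$ and then those of $x_3$. Each of
the $p^5$ $y_0$-positions is uncommon at no more than $3b$ nodes. Each
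of the other $2p^3$ heavy positions is $1$ in at most $p^2$ of the
resulting sets, and so is uncommon at no more than $4bp^2$ nodes.

If $a\in\{1,2\}$, the $y_0$-positions are constant. We first query the
$y_{3-a}$-positions. This gives a path of at most $p^2$ nodes, each of
cost at most $2p^3$. In each of the $p^2$ resulting sets we query the
bits of $y_a$, and there each of the $p^3$ $y_a$-positions is uncommon
at no more than $2b$ nodes.
\end{proof}

\subsection{No-instances}
Assume from now on that $(H,e,k)$ is a no-instance. Let $L$ be a list of
at most $3b$ linearly independent light forms, and let $L_i$ be its
prefix of length $\min\{i,|L|\}$. We call a source \emph{good for $L$}
if each of the following tuples is uniformly distributed under it:
\begin{align*}
&(L_b,y_1,y_2),\quad(L_{2b},y_0),\quad(L,y_1),\quad(L,y_2)
&&\text{for family }0,\\
&(L_b,y_a),\quad L&&\text{for family }a\in\{1,2\}.
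\end{align*}
A source that is good for $L$ is good for every prefix of $L$.

\begin{lemma}\label{lem:good}
For every such $L$, at least a $19/20$ fraction of the sources of each
family are good for $L$.
\end{lemma}
\begin{proof}
The tags in $L$ and the forms $\tau_1,\dots,\tau_c$ are linearly
independent. Indeed, a dependence would involve some $\tau_i$. For every
$j$, it would then express $e$ as a sum of vectors $h$ with
$\langle h,z_{ij}\rangle\in L$. This requires more than
$J\gamma k\ge3b$ tags.

At most $3/\delta\le R/100$ columns have more than $\delta b$ bits in
$L$. Let $r$ be any other column, and take a uniform point of $Z_{a,r}$.
The blocks $x_i$, the vector $\xi$, the columns other than $r$, and the
collection of all $z_{ij}$ are independent. The tags in $L$ are uniform
by the first paragraph. For fixed $x_1,\dots,x_4$, the bits of column
$r$ in $L$ are uniform by the choice of $G$. Hence $(L,y_1,y_2)$ is
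uniform on $Z_{a,r}$, and so is each tuple in the definition above.

Such a tuple has at most $\kappa$ bits. Composed with $\psi$, these are
affine forms with linearly independent linear parts $w_i$. As functions
of $\omega$, they have the linear parts $\Gamma_sw_i$. The tuple is
therefore uniform under the source if $\Gamma_s$ is injective on the
span of the $w_i$. The fraction of sources that are not good is thus at
most $1/100+4/200<1/20$.
\end{proof}

Fix a splitting tree $T$ for $\calS$. Every non-leaf node has a
$0$-child and a $1$-child. For a node $v$, let $L(v)$ be the list of
light positions queried above $v$, that is, at its strict ancestors, and
let $\ell(v)=|L(v)|$. These forms are linearly independent, since a form
in the span of earlier ones would be constant at the node that queries
it. Similarly, no path queries two copies of one indicator.

If $v$ contains $j$ strings of one fiber, then
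\begin{equation}\label{eq:fiber}
\cost(T_v)\ge p\binom j2.
\end{equation}
This is because a query separates at most one of these strings from the
others, and a node with $i\ge2$ of them has at least $pi$ uncommon
positions.

We first bound the cost of a subtree in which $y_1$ or $y_2$ is known.

\begin{lemma}\label{lem:second}
Let $v$ be a node with $\ell(v)\le b$. Suppose that exactly one heavy
query above $v$ has answer $1$, and that it is an indicator of
$y_a=\theta$ with $a\in\{1,2\}$. Let $Y(v)$ be the set of all $\beta$
such that neither an indicator of $y_{3-a}=\beta$, nor an indicator of
the value of $y_0$ determined by $\theta$ and $\beta$, is queried above
$v$. Then
\[
\cost(T_v)\ge2^{-\ell(v)}p^2\binom{|Y(v)|}2.
\]
\end{lemma}
\begin{proof}
Families $0$ and $a$ have sources that are good for $L(v)$. Hence $v$
contains a string of family $0$ with $y_a=\theta$ and $y_{3-a}=\beta$
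for every $\beta\in Y(v)$. It also contains $|Y(v)|$ strings of one
fiber of family $a$.

We use induction on the size of $T_v$. We may assume $|Y(v)|\ge2$, so
that $v$ is not a leaf. If $\ell(v)=b$, the claim follows
from~\eqref{eq:fiber}. Let $\ell(v)<b$. If $v$ queries a light position,
both children have the set $Y(v)$, and we add their bounds. Otherwise
$v$ queries a $y_0$- or $y_{3-a}$-position, and the set $Y$ of its
$0$-child is smaller by at most one element. The bound for this child is
therefore smaller by at most $p^2|Y(v)|$. The strings of family $0$
found above have distinct values of $y_0$, so $u(v)\ge p^2|Y(v)|$ makes
up the difference.
\end{proof}

\begin{lemma}\label{lem:no}
For a no-instance, every splitting tree $T$ has cost $\Omega(p^8)$.
\end{lemma}
\begin{proof}
Consider a random walk from the root that moves to a uniformly random
child at a light query and to the $0$-child at a heavy query. It ends at
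a leaf or when $\ell(v)=3b$. Each node $v$ that it can visit is visited
with probability $2^{-\ell(v)}$. By Lemma~\ref{lem:good} and averaging,
we can fix one source of family $0$ and one of family $1$ such that,
with probability at least $9/10$, both are good for the list of the last
node. Call a node $v$ \emph{good} if both are good for $L(v)$. The root
is good.

Let $\pi(v)$ be the probability that the string produced by the fixed
source of family $0$ lies in $v$, and put
$\varphi(v)=2^{\ell(v)}\pi(v)$. Let $n_a(v)$ be the number of
$y_a$-queries above $v$. If the walk can visit $v$ and $v$ is good, then
$(L(v),y_a)$ is uniform, and so
\begin{equation}\label{eq:density}
\varphi(v)\le1-n_a(v)/p^2\qquad\text{for }a=1,2.
\end{equation}

We now \emph{stop} the walk at the first node $v$ of one of three kinds:
\begin{itemize}
\item[(i)] $\varphi(v)<1/2$;
\item[(ii)] $\varphi(v)\ge1/2$ and $\ell(v)=3b$;
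\item[(iii)] neither holds, $v$ queries a light position, and its
children are not good.
\end{itemize}
All nodes visited, including the stop node, are good. A good leaf has
$\varphi\le p^{-2}$, so the walk always reaches a stop node. Kind (iii)
has probability at most $1/10$.

Let $U$ be the set of nodes that the walk can visit strictly before
stopping. An \emph{exit} is the $1$-child of a node of $U$ with a heavy
query. The exits and the stop nodes partition $\calS$. If $v^*$ is the
random stop node, we therefore have
\[
\Lambda:=\sum_{w\text{ exit}}\pi(w)=\mathbb{E}[1-\varphi(v^*)].
\]

\emph{Case 1: $\Lambda\ge1/10$.}
Let $w$ be an exit with parent $v$, and put $\ell=\ell(v)$ and
$\ell'=\min\{\ell,2b\}$. We have $\pi(v)\ge2^{-\ell}/2$, and each value
of $y_0$ contributes at most $2^{-\ell'}p^{-3}$ to $\pi(v)$. So at least
$2^{\ell'-\ell}p^3/2\ge2$ values of $y_0$ occur among the strings of
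family $0$ in $v$, and
\[
u(v)\ge2^{\ell'-\ell}p^5/2.
\]
There are three possibilities.
\begin{itemize}
\item Node $v$ queries a $y_0$-position. Then
$\pi(w)\le2^{-\ell'}p^{-3}$. As $2\ell'\ge\ell$, we get
$u(v)\ge p^8\pi(w)/2$.
\item Node $v$ queries a $y_1$- or $y_2$-position, and $\ell\ge b$. Then
$\pi(w)\le2^{-\ell}p^{-2}$. As $2^{\ell'}\ge p$, we again get
$u(v)\ge p^8\pi(w)/2$.
\item Node $v$ queries a $y_1$- or $y_2$-position, and $\ell<b$. Then
$\pi(w)=2^{-\ell}|Y(w)|\,p^{-4}$, and Lemma~\ref{lem:second} gives
$\cost(T_w)\ge p^6(|Y(w)|-1)\,\pi(w)/2$.
\end{itemize}
Discard the exits of the third sort with $|Y(w)|\le p^2/40$. Each has
$\pi(w)\le2^{-\ell}/(40p^2)$. The sum of $2^{-\ell}$ over their parents
is at most the expected number of $y_1$- and $y_2$-queries of the walk,
which is at most $2p^2$. So the discarded exits contribute at most
$1/20$ to $\Lambda$. Every other exit $w$ accounts for cost
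$\Omega(p^8\pi(w))$, at its parent or in its subtree, and no node is
counted twice. Hence $\cost(T)=\Omega(p^8)$.

\emph{Case 2: $\Lambda<1/10$.}
By Markov's inequality, $v^*$ has kind (i) with probability at most
$1/5$. Draw a point from the fixed source of family $1$. Its \emph{core}
is the word obtained from any string of its fiber by setting the
$y_2$-positions to $0$. Follow the core down $T$. It reaches a stop
node, or an exit below a $y_1$-query.

It reaches a given stop node $v$ with probability at most
$2^{-\ell(v)}$. Thus it reaches a stop node of kind (i) or (iii) with
probability at most $3/10$. It reaches a given exit $w$ with probability
at most $2^{-\min\{\ell(w),b\}}p^{-2}$. Thus it reaches an exit with
$\ell(w)<b$ with probability at most $\mathbb{E}[n_1(v^*)]/p^2$, which
is at most $\Lambda<1/10$ by~\eqref{eq:density}.

With probability at least $1/2$, the core therefore reaches a stop node
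of kind (ii) or an exit with $\ell(w)\ge b$. Each such node is reached
with probability at most $p^{-3}$, so at least $p^3/2$ of them are
reached by some core. By~\eqref{eq:density}, applied to the stop node or
to the parent of the exit, each of them has at most $p^2/2$
$y_2$-queries above it. It thus contains at least $p^2/2$ strings of one
fiber. The subtrees of these nodes are disjoint, and
by~\eqref{eq:fiber} each has cost $\Omega(p^5)$.
\end{proof}

Given $\varepsilon\in(0,3/5)$, choose $\alpha\le\varepsilon/3$. On a
yes-instance, an algorithm with ratio $n^{3/5-\varepsilon}$ returns a
solution of size
\[
O\bigl(p^{(5+6\alpha)(3/5-\varepsilon)+5+7\alpha}\bigr)
=O(p^{8-\varepsilon}).
\]
By Lemma~\ref{lem:no}, it distinguishes yes-instances from no-instances
once $p$ exceeds a constant. If it runs in polynomial time, this takes
time $2^{O(k)}N^{O(1)}$. With Lemma~\ref{lem:mld}, we arrive at the
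following result.

\begin{theorem}\label{thm:binary}
Let $\varepsilon>0$. Unless $\mathrm{FPT}=\mathrm{W}[1]$, no
polynomial-time algorithm approximates the minimum size of an FA for $n$
binary strings within a factor of $n^{3/5-\varepsilon}$.
\end{theorem}

\section{A lower bound for unbounded alphabets}
\label{sec:large}
With a large alphabet, a query can have a huge degree unless certain
strings have been removed beforehand. We use this to make a splitting
tree evaluate a monotone circuit. Our circuits consist of inputs and of
AND and OR gates of arbitrary fan-in, where gates of fan-in zero are
constants. A \emph{vertex} is an input or a gate, and the size of a
circuit is its number of vertices and wires.

\subsection{A monotone circuit with a large gap}
The following lemma is only a tool for us. Its proof is in the spirit of
the use of dispersers by Umans~\cite{Umans} and of hashing by
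Marx~\cite{Marx} to create gaps in monotone minimization problems.

\begin{lemma}\label{lem:circuit}
Fix $\alpha\in(0,1)$. From a 3-CNF formula of length $N$ one can compute
in polynomial time an integer $\lambda$ with $N\le\lambda\le N^{O(1)}$
and a monotone circuit with at most $\lambda^{1+\alpha}$ inputs, such
that the following holds. If the formula is satisfiable, the circuit
accepts an assignment with at most $\lambda^\alpha$ true inputs.
Otherwise, it accepts no assignment with fewer than $\lambda$ true
inputs.
\end{lemma}
\begin{proof}
Let the formula have $D\ge2$ variables. Apply Lemma~\ref{lem:guv} with
$\alpha/2$ and $\kappa=\log\lambda$, where the power of two $\lambda$ is
a sufficiently large polynomial in $N$. The circuit has an input
$z_{i,s,w}$ for all $i\in[D]$, $s\in[Q]$ and $w\in\F^d$. By the choice
of $\lambda$, we have $DQ\le\lambda^\alpha$ and
$DQ2^d\le\lambda^{1+\alpha}$.

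View a bit string $x$ of length $i\le D$ both as a vector in $\F^D$,
padded with zeros, and as the integer $\sum_jx_j2^{j-1}$. Given an
assignment to the inputs, call $x$ \emph{admissible} if
$z_{j,s,\Gamma_s(x_1\dots x_j)}$ is true for all $j\in[i]$ and
$s\in[Q]$. The circuit will search for an admissible satisfying
assignment, identifying strings by their residues modulo a prime $q$.

Let $F$ range over $\Gamma_1,\dots,\Gamma_Q$ and the coordinate maps
$F_j(x)=x_j$, let $w$ range over the codomain of $F$, and let $h$ range
over the residues modulo $q$. Write $e_i$ for the $i$-th unit vector.
Let $V_0(h,F,w)$ be true exactly if $h=0$ and $w=0$. For $i\in[D]$ and
$a\in\{0,1\}$, define
\begin{align*}
E_i(h,a)&=\bigwedge_s\bigvee_w
 \bigl(V_{i-1}(h,\Gamma_s,w)\wedge z_{i,s,w+a\Gamma_s(e_i)}\bigr),\\
V_i(h,F,w)&=\bigvee_a\bigl(E_i(h-a2^{i-1},a)\wedge
 V_{i-1}(h-a2^{i-1},F,w+aF(e_i))\bigr),\\
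O_q&=\bigvee_h\ \bigwedge_{\text{clauses }K}\
 \bigvee_{(x_j=a)\in K}V_D(h,F_j,a).
\end{align*}
The output is the conjunction of $O_q$ over the first $D^2\lambda^2+1$
primes $q$.

If $x$ satisfies the formula, set the $DQ$ inputs
$z_{i,s,\Gamma_s(x_1\dots x_i)}$ to true. By induction, every prefix
$x'$ of $x$, of length $i$, makes $V_i(x'\bmod q,F,F(x'))$ true for all
$F$ and $q$. So the circuit accepts.

Now suppose that the circuit accepts an assignment with fewer than
$\lambda$ true inputs. There are fewer than $\lambda$ admissible strings
of each length, since by Lemma~\ref{lem:guv} any $\lambda$ of them would
require at least $\lambda$ true inputs. The difference of two distinct
strings of equal length has at most $D$ prime factors. Hence, for one of
our primes $q$, distinct admissible strings of equal length always have
distinct residues.

For this $q$, we claim that $V_i(h,F,w)$ is true exactly if some
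admissible $x$ of length $i$ has residue $h$ and $F(x)=w$. This is clear
for $i=0$. If it holds for $i-1$, then by uniqueness $E_i(h,a)$ is true
exactly if there is an admissible string of length $i-1$ with residue
$h$ and its extension by $a$ is admissible. The claim for $i$ follows
from the linearity of $F$. Since $O_q$ is true, one admissible string of
length $D$ satisfies all clauses.
\end{proof}

Let $c$ be a constant such that this circuit has size at most
$\lambda^c$. Put $r=\lceil c/\alpha\rceil$ and $W=\lambda^r$, so that
$\lambda^c\le W^\alpha$. We arrange copies of the circuit in a tree with
levels $0,\dots,r-1$. Level $0$ has one copy. Each input of a copy on
level $j<r-1$ is identified with the output gate of its own copy on
level $j+1$. The gates of the copies on level $j$ get weight
$\lambda^{r-j}$, and the inputs of the last level get weight $1$. Level
$j$ has at most $\lambda^{(1+\alpha)j}$ copies, so the resulting circuit
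has size and total weight $O(W^{1+2\alpha})$. Let $o$ be its output.

We describe the gates by \emph{rules}. An AND gate has one rule, whose
\emph{premises} are all its in-neighbors. An OR gate has one rule for
each in-neighbor, with that in-neighbor as the only premise. A set $Z$
of vertices \emph{forces} a vertex if that vertex evaluates to true when
the vertices of $Z$ are set to true and all other inputs to false. The
circuit has two properties.
\begin{itemize}
\item[(a)] If the formula is satisfiable, there is a set $P$ of
$O(W^{2\alpha})$ vertices, including $o$, such that every gate in $P$
has a rule with all premises in $P$.
\item[(b)] Otherwise, every set that forces $o$ has weight at least $W$.
\end{itemize}
For (a), take the true vertices of the top copy under an accepted
assignment with at most $\lambda^\alpha$ true inputs, and repeat this in
the copies attached to those inputs. At most $rW^\alpha$ copies are
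used. For (b), we show by downward induction on $j$ that forcing the
output of a copy on level $j$ takes weight at least $\lambda^{r-j}$
within that copy and its descendants. This is clear if the set contains
a gate of the copy. If not, it must force $\lambda$ inputs of the copy.
Each of them takes weight $\lambda^{r-j-1}$, in disjoint parts of the
circuit.

\subsection{From the circuit to strings}
For every vertex $g$ we create a \emph{block} $B_g$ with as many strings
as the weight of $g$. We add $2W$ \emph{main} strings. The alphabet
consists of $0$, $1$, and one private character for each string. There
are three kinds of positions, and all entries not specified are $0$.
\begin{itemize}
\item Each rule of a gate $g$ has a position. The strings of $B_g$ have
$1$ there, and the strings in the blocks of the premises have their
private characters.
\item Each main string has an \emph{indicator} position, in which it
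alone has $1$.
\item There are $\lceil\log n\rceil$ \emph{address} positions. The
strings of $B_o$ have their private characters there, and all other
strings have distinct binary addresses.
\end{itemize}
The strings are distinct, and $n,m=O(W^{1+2\alpha})$. A vertex belongs
to at most two copies, so every string has $O(W^\alpha)$ non-zero
entries.

Suppose that the formula is satisfiable. Go through the gates of $P$ in
topological order. For each, query the position of a rule with premises
in $P$, and continue in the $0$-child. The blocks of premises that are
gates have already been split off, and the blocks of inputs are single
strings. Every child other than the $0$-child is therefore the block of
a vertex in $P$. This path contributes at most $|P|\,m=O(W^{1+4\alpha})$
to~\eqref{eq:size}.

We finish all remaining sets by querying the address positions. For
$B_o$ this contributes $O(n\log n)$, as only address positions are
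uncommon there. For the other sets it creates binary trees of depth
$O(\log n)$. The number of uncommon positions at a node is at most the
number of non-zero entries of its strings, so these trees contribute
$O(nW^\alpha\log n)$. In total, there is an FA of size
$O(W^{1+4\alpha})$.

Suppose now that the formula is unsatisfiable, and take any splitting
tree. Follow the $0$-children from the root, up to and including the
first node that queries an address position or makes the $W$-th
indicator query. Every node $v$ of this path contains more than $W$ main
strings, so $u(v)\ge W$. We claim that the values $\deg(v)-1$ on the
path sum to at least $W$.

This is clear if there are $W$ indicator queries. Otherwise the last
node queries an address position. Let $Z$ be the set of vertices whose
blocks are split off by private characters at a node of the path. Before
the last node, a block either stays on the path or leaves it entirely.
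Hence the sum is at least the weight of $Z$. By induction along the
path, $Z$ forces every vertex $g$ whose block leaves before the last
node. Indeed, either $g\in Z$, or $B_g$ leaves at a rule of $g$, and
then every premise of that rule has left earlier or belongs to $Z$.
Finally, $B_o$ either leaves before the last node or is split there by
private characters. So $Z$ forces $o$, and the claim follows from (b).

By Lemma~\ref{lem:size}, every FA has size at least $W^2$ in this case.
The gap between the two cases is $\Omega(W^{1-4\alpha})$, while
$\max\{n,m\}=O(W^{1+2\alpha})$. Taking $\alpha$ small proves our last
result.

\begin{theorem}\label{thm:large}
Let $\varepsilon>0$. If the alphabet is part of the input, it is NP-hard
to approximate the minimum size of an FA for $n$ strings of length $m$
within a factor of $\max\{n,m\}^{1-\varepsilon}$.
\end{theorem}

\section{Conclusions}
\label{sec:conc}
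Optimal factoring automata can be computed quickly when the order of the
leaves is given. We have shown that without this order, and assuming
$\mathrm{FPT}\ne\mathrm{W}[1]$, the approximation exponent is exactly
$3/5$ for every fixed alphabet with at least two characters. For
unbounded alphabets, the guarantee of an arbitrary FA is essentially the
best possible in polynomial time unless $\mathrm{P}=\mathrm{NP}$.

We do not know whether Theorem~\ref{thm:binary} follows from
$\mathrm{P}\ne\mathrm{NP}$ alone. It also remains open to determine the
best ratio for binary strings as a function of $m$, and how the exponent
grows from $3/5$ to $1$ when $\sigma$ is a power of $n$.

\end{document}
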